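\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\trp}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Irregular Noise: General Estimation from\\ Heterogeneous Data with Few Samples per User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of high-dimensional statistics is developed for spherical Gaussian noise of known variance, while the noise in data from heterogeneous users is unknown, non-isotropic, non-Gaussian and tied to the signal. Duchi, Feldman, Hu and Talwar showed that with two samples per user such noise costs only a constant factor in one problem, principal component analysis. We determine what it costs in the worst problem. Each of $n$ users provides $m\ge2$ samples from a $d$-dimensional distribution with mean $\mu_i$. The means are unrestricted, and the distributions are assumed only to satisfy a Poincar\'e inequality, possibly after Gaussian smoothing. We convert every bounded estimator for the spherical Gaussian model into an estimator for these data with essentially the same mean squared error at every parameter value, provided that the Gaussian noise level is inflated by a factor $O((nd)^{1/(2m+2)})$. We prove that this factor is optimal up to an absolute constant for all $n$, $d$ and $m$. Thus $\Theta(\log(nd))$ samples per user are necessary and sufficient for irregular noise to cost a constant factor in all testing and squared-error estimation problems. Each user reports only one average of its samples, taken with fixed complex weights. Errors measured in other norms can be handled with an additional logarithmic factor.
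\end{abstract}

\section{Introduction}
We consider the task of learning about the means $\mu_1,\ldots,\mu_n\in\bR^d$ of many distributions from a few samples of each. In federated learning, for instance, every distribution belongs to a user. One may want the subspace or manifold on which the means lie, a clustering of the users, or an improved estimate of each mean. Such questions are best understood when each mean is observed in spherical Gaussian noise of known variance. Actual users add noise whose distribution is unknown, differs between users and may depend on their means. For subspace recovery, \citet{duchi} proved that this makes no difference to the optimal error, up to a constant, once each user has two samples. We ask whether repeated samples do the same for every other question about the means.

Averaging each user's samples is not enough. Suppose that each user has $m$ samples with noise of size at most $\eta$ in every direction, and that we want to estimate $\sum_i\|\mu_i\|_2^2$ when it is small. In spherical Gaussian noise of variance $\tau^2$, the debiased sum of squares has error of order $\tau^2\sqrt{nd}$. Applied to the sample averages, it acquires an unknown bias as large as $nd\eta^2/m$. Hiding this bias under artificial Gaussian noise requires $\tau\gtrsim(nd)^{1/4}\eta/\sqrt m$. We lose a factor $(nd)^{1/4}$, however large $m$ is.

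A different average removes the bias. Write $\iota=\sqrt{-1}$, and let a user with two samples report
\[
W_i=\tfrac{1+\iota}{2}\,x_{i1}+\tfrac{1-\iota}{2}\,x_{i2}.
\]
The weights sum to one and their squares sum to zero, so $\bE[W_iW_i^\trp]=\mu_i\mu_i^\trp$. In fact $\re(W_iW_i^\trp)=(x_{i1}x_{i2}^\trp+x_{i2}x_{i1}^\trp)/2$, which is the statistic of \citet{duchi}. With $m$ samples we use the complex weights $a_1,\ldots,a_m$ defined by
\begin{equation}\label{eq:weights}
\prod_{j=1}^m(1+a_jt)=\sum_{k=0}^m\frac{t^k}{k!}.
\end{equation}
They remove the bias of every polynomial of degree at most $m$. We show that they also suffice for arbitrary estimators, which need not be polynomial or even continuous, and that this holds when $m$ is only logarithmic in the dimension.

\subsection{Our contributions}
\noindent{\bf Arbitrary estimators: Upper Bounds.}
User $i$ has $m$ independent samples from a distribution with mean $\mu_i$ and \emph{$\eta$-concentrated} noise (Definition~\ref{def:noise}). This class includes Gaussian noise of any covariance, linear images of independent sub-Gaussian coordinates, and log-concave noise. Let $f$ be any estimator, with values in a Euclidean unit ball, designed for observations $y_i\sim N(\mu_i,\tau^2I)$. We construct an estimator $\hat f$ that uses only the vectors $W_i=\sum_ja_jx_{ij}$. For constants $\eps,\delta>0$, it satisfies
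\begin{equation}\label{eq:intro}
\bE\|\hat f-v\|_2^2\le(1+\eps)\,\bE\|f(y)-v\|_2^2+\delta
\qquad\text{whenever}\qquad
\tau\ge C_{\eps,\delta}\,(nd)^{1/(2m+2)}\frac{\eta}{\sqrt m}.
\end{equation}
The inequality holds for all means, all noise distributions in the class, and all targets $v$ in the ball. Theorem~\ref{thm:main} gives the dependence on $\eps$ and $\delta$, and allows the sample sizes and noise levels to differ between users. In particular, once $m\ge\log(nd/\delta)$, every minimax or Bayes risk bound for the Gaussian model carries over after a constant change in the noise level (Corollaries~\ref{cor:minimax} and~\ref{cor:bayes}).

\medskip\noindent{\bf Arbitrary estimators: Lower Bounds.}
The condition on $\tau$ in \eqref{eq:intro} is optimal up to a constant. Below it, there is a test that is easy in the Gaussian model and impossible from the users' samples (Theorem~\ref{thm:lower}). The worst-case price of irregular noise is therefore $\Theta((nd)^{1/(2m+2)})$. With two samples per user it is $\Theta((nd)^{1/6})$, so the constant price found by \citet{duchi} reflects a special feature of subspace recovery.

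\medskip\noindent{\bf General Norms.}
The Euclidean norm in \eqref{eq:intro} can be replaced by any norm on $\bR^N$ if $\tau$ is increased by a factor of order $\log(2N)$ (Theorem~\ref{thm:norm}). This covers the maximum principal angle and entrywise errors.

\medskip
These results are statistical: we have no efficient way of evaluating $\hat f$ for a general $f$. Our noise model is also not comparable with that of \citet{duchi}. It permits exponential tails, but it requires the samples of one user to be identically distributed, and it excludes some sub-Gaussian distributions. We do not know whether polylogarithmically many samples per user suffice for all sub-Gaussian noise.

\subsection{Related Work}
Irregular noise has mostly been treated one problem at a time. \citet{zhang} study PCA with unequal noise variances across coordinates. \citet{duchi} handle arbitrary covariances with a $U$-statistic, and \citet{niu} and \citet{cck} obtain sharper rates for shared subspaces in multi-task models. For scalar empirical Bayes problems, \citet{aurora} use replicates in place of a noise model, and \citet{cdi} analyze Gaussian procedures on approximately normal data.

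Another approach is to simulate the Gaussian model. \citet{lou} do so for several known noise distributions. The Gaussian-tilt sampler of \citet[Theorem 3.2]{ccdr}, applied to a linear potential, does so for unknown light-tailed noise. Its guarantee is in terms of the Euclidean norm of the noise, which in our setting means $\tau\gtrsim\eta\sqrt{d/m}$. We transfer estimators without simulating their input, and for logarithmic $m$ this removes the factor $\sqrt d$.

Imaginary noise was used to cancel Gaussian measurement error by \citet{stefanski}. \citet{snd} generate it from replicates when the Gaussian variance is unknown, and their estimator is the closest precursor of ours. The zeros of the polynomial in \eqref{eq:weights} were studied by \citet{szego}. \citet{kz} estimate smooth functionals under noise that satisfies a Poincar\'e inequality and has a known distribution.

Our proofs use the isometry of \citet{bargmann}, cumulant expansions in the style of \citet{barbour}, and the iterated noncommutative Khintchine inequality \citep{hp}. Iterated Poincar\'e inequalities appear in \citep{aw}, and \citet{liuli} combine them with the Appell polynomials that we use. The treatment of general norms follows Pisier's logarithmic bound on $K$-convexity constants \citep{pisier89}. The lower bound uses moment matching for binomial mixtures, as in \citep{tkv}. Our main technical contribution is a comparison inequality for plurisubharmonic functions (Theorem~\ref{thm:psh}).

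\subsection{Paper Organization}
Section~\ref{sec:prelim} defines the noise class and recalls the complex analysis that we need. Section~\ref{sec:main} states the upper and lower bounds for squared Euclidean error, and Section~\ref{sec:norm} treats general norms. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. For tensors $S,T$ of the same shape, $\langle S,T\rangle$ is the sum of the products of their entries, without conjugation, and $\|T\|_F$ is the Euclidean norm of the entries. A \emph{flattening} of $T$ is a matrix obtained by dividing its indices into two nonempty groups, one for rows and one for columns. The spectral norm is $\|\cdot\|_\op$. For a random tensor, $\|T\|_{L^q}=(\bE\|T\|_F^q)^{1/q}$.

\paragraph{Concentrated noise.}
A random vector $z$ has \emph{Poincar\'e constant} at most $\eta^2$ if $\operatorname{Var}\psi(z)\le\eta^2\,\bE\|\nabla\psi(z)\|_2^2$ for all smooth square-integrable $\psi$. We use three standard facts \citep[Chapter 4]{bgl}. The bound is preserved when independent vectors are concatenated. It is multiplied by $b^2$ under a $b$-Lipschitz map. It implies that $u^\trp(z-\bE z)$ is $O(\eta)$-sub-exponential for every unit vector $u$.

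\begin{definition}\label{def:noise}
A mean-zero random vector $z$ is \emph{$\eta$-concentrated} if $z+G$ has Poincar\'e constant at most $\eta^2$ for some independent mean-zero Gaussian vector $G$, possibly $G=0$.
\end{definition}

The class is closed under concatenation of independent vectors and under linear contractions. An average of $b$ independent $\eta$-concentrated vectors is $(\eta/\sqrt b)$-concentrated. The class contains the following mean-zero vectors:
\begin{enumerate}
\item $\eta$-Lipschitz images of a standard Gaussian, including $N(0,\Sigma)$ with $\|\Sigma\|_\op\le\eta^2$;
\item arbitrary vectors with $\|z\|_2\le\eta/2$, since adding $N(0,\eta^2I/2)$ makes the density $\eta^{-2}$-strongly log-concave;
\item vectors $A\xi$, where $\|A\|_\op\le1$ and $\xi$ has independent $c\eta$-sub-Gaussian coordinates \citep{ccn};
\item log-concave vectors in $\bR^d$ with covariance at most $c\eta^2I/\log(2d)$ \citep{klartag}.
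\end{enumerate}
A standard Gaussian vector multiplied by an independent scalar uniform on $\{1,2\}$ is $O(1)$-sub-Gaussian, but it is not $O(1)$-concentrated in high dimension.

\paragraph{Plurisubharmonic functions.}
We identify $\bC^D$ with $\bR^{2D}$. We write $\nabla$ for the real gradient, $\partial$ and $\bar\partial$ for the Wirtinger gradients, and $\cH g=(\partial_k\bar\partial_lg)_{k,l}$ for the complex Hessian. The real Laplacian is $4\tr\cH$. A continuous function $g:\bC^D\to\bR$ is \emph{plurisubharmonic} if
\[
g(u)\le\frac1{2\pi}\int_0^{2\pi}g(u+e^{\iota\phi}u')\,d\phi\qquad\text{for all }u,u'\in\bC^D.
\]
For smooth $g$ this is equivalent to $\cH g\succeq0$. The square of a nonnegative plurisubharmonic function is plurisubharmonic. So is $\log(1+\|F\|)$, for any entire map $F$ into a finite-dimensional complex normed space. See \citep{hormander} for background.

Throughout, $\zeta=(G_1+\iota G_2)/\sqrt2$ is a standard complex Gaussian vector, where $G_1,G_2\sim N(0,I)$ are independent.

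\section{Estimation in Squared Error}\label{sec:main}
User $i$ has $m_i\ge2$ data points
\begin{equation}\label{eq:data}
x_{ij}=\mu_i+z_{ij},\qquad j=1,\ldots,m_i.
\end{equation}
All noise vectors are independent, and those of user $i$ share an unknown $\eta_i$-concentrated distribution. We compare \eqref{eq:data} with the Gaussian model
\begin{equation}\label{eq:gauss}
y_i\sim N(\mu_i,\tau_i^2I)\quad\text{independently for }i=1,\ldots,n.
\end{equation}

\subsection{Fixed User-Specific Means}
Let $m=\min_im_i$. User $i$ forms $m$ disjoint groups of $\lfloor m_i/m\rfloor$ data points, computes the group averages $\bar x_{i1},\ldots,\bar x_{im}$, and reports $W_i=\sum_{j=1}^ma_j\bar x_{ij}$. The weights \eqref{eq:weights} have the following properties (see Appendix~\ref{app:weights} for the proof).

\begin{claim}\label{claim:weights}
We have $\sum_ja_j=1$, $\sum_ja_j^k=0$ for $2\le k\le m$, and $\max_j|a_j|\le4/m$.
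\end{claim}

Let $f$ be a measurable map from $(\bR^d)^n$ to the Euclidean unit ball of $\bR^N$. Its expectation under \eqref{eq:gauss}, as a function of the means, extends to the entire function
\[
F(u)=\int f(y)\prod_{i=1}^n(2\pi\tau_i^2)^{-d/2}\exp\left(-\frac{(y_i-u_i)^\trp(y_i-u_i)}{2\tau_i^2}\right)dy,\qquad u\in(\bC^d)^n.
\]
Our estimator evaluates $F$ at the users' reports $W=(W_1,\ldots,W_n)$:
\begin{equation}\label{eq:estimator}
\hat f=\begin{cases}\re F(W)&\text{if }\|\re F(W)\|_2\le2,\\0&\text{otherwise.}\end{cases}
\end{equation}
For $\eps,\delta\in(0,1]$, define
\[
\Pi(D,m,\eps,\delta)=\eps^{-1/(m+1)}\left(D^{1/(2m+2)}+\sqrt{\frac{\log(1/\delta)}m}\right).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\delta\le\eps\le1$, and suppose that $\tau_i\ge C\,\Pi(nd,m,\eps,\delta)\,\eta_i/\sqrt{m_i}$ for every $i$. Then for every $N$ and $f$, all means $\mu_1,\ldots,\mu_n\in\bR^d$, all noise distributions as in \eqref{eq:data}, and every $v\in\bR^N$ with $\|v\|_2\le1$,
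\[
\bE\|\hat f-v\|_2^2\le(1+\eps)\,\bE\|f(y)-v\|_2^2+\delta.
\]
\end{theorem}

When $m\ge\log(nd/\delta)$ we have $\Pi=O(1)$. In the other direction, $N(0,\eta_i^2I)$ is an admissible noise distribution, and under it the sample averages are sufficient. These two observations give the following.

\begin{corollary}\label{cor:minimax}
Fix any set of possible values of $\mu=(\mu_1,\ldots,\mu_n)$ and any target $v(\mu)$ in a Euclidean unit ball. Let $R$ be the minimax mean squared error in \eqref{eq:data}, where the worst case includes the noise distributions. Let $R_{\mathrm G}(t)$ be the minimax mean squared error in \eqref{eq:gauss} with $\tau_i=t\eta_i/\sqrt{m_i}$. If $\delta\in(0,1]$ and $m\ge\log(nd/\delta)$, then
\[
R_{\mathrm G}(1)\le R\le(1+\delta)R_{\mathrm G}(C)+\delta.
\]
\end{corollary}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. After rescaling to $\tau_i=1$, Bargmann's isometry says that $\bE\|F(\mu+\zeta)-v\|_2^2=\bE\|f(y)-v\|_2^2$. It therefore remains to show that the noise $W-\mu$ is no more harmful than $\zeta$. These two vectors can be far apart in distribution, so we compare them only on plurisubharmonic functions.

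\begin{theorem}\label{thm:psh}
There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\eps,\delta\in(0,1]$. Let $z_1,\ldots,z_m\in\bR^D$ be independent, identically distributed and $\eta$-concentrated, where $C\,\Pi(D,m,\eps,\delta)\,\eta/\sqrt m\le1$. Then every continuous plurisubharmonic function $\ell$ with $0\le\ell(u)\le1+\|u\|_2^2$ satisfies
\[
\bE\,\ell\Big(\sum_{j=1}^ma_jz_j\Big)^2\le(1+\eps)\,\bE\,\ell(\zeta)^2+\delta.
\]
\end{theorem}

The proof, in Appendix~\ref{app:psh}, interpolates between the two random vectors and expands the derivative in cumulants. An individual term can grow polynomially with $D$. The terms that contain only $\partial$, or only $\bar\partial$, vanish up to order $m$ by Claim~\ref{claim:weights}. The first surviving one produces the factor $D^{1/(2m+2)}$. The weights do not cancel the remaining terms. However, each of those pairs the positive semidefinite complex Hessian with a random matrix of small spectral norm, and so it is absorbed by the Gaussian noise that the interpolation removes.

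\subsection{Random User-Specific Means}
Theorem~\ref{thm:main} holds at each parameter value, so we may average it over any prior.

\begin{corollary}\label{cor:bayes}
Let $(v,\mu)$ have any joint distribution, and let the data follow \eqref{eq:data} conditionally on $(v,\mu)$. The noise distributions may depend on $(v,\mu)$. Assume $\delta\in(0,1]$ and $m\ge\log(nd/\delta)$, and take $\tau_i=C\eta_i/\sqrt{m_i}$.
\begin{enumerate}
\item If $\|v\|_2\le1$ and $v$ can be estimated from $y$ with mean squared error $R$, then it can be estimated from $W$ with mean squared error at most $(1+\delta)R+\delta$.
\item If $v$ takes values in a finite set, of any size, and can be recovered from $y$ with error probability $p$, then it can be recovered from $W$ with error probability at most $8p+2\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
By convexity we may assume in the first part that the estimator is deterministic and takes values in the unit ball. We then apply Theorem~\ref{thm:main} with $\eps=\delta$. For the second part, encode the values of $v$ as standard basis vectors, so that $R=2p$. Rounding $\hat f$ to the nearest basis vector fails only if $\|\hat f-v\|_2^2\ge1/2$, and Markov's inequality finishes the proof.
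\end{proof}

Taking $v$ proportional to $\mu$ shows that the individual means can be estimated as well as in Gaussian noise, whatever structure a bounded prior imposes on them. The second part applies to tests, exact clustering and support recovery. If $\mu_i\sim N(0,\sigma^2UU^\trp)$ and the $\tau_i$ are equal, then $y$ follows the spiked covariance model. Frobenius risk bounds for that model therefore transfer too, including the sparse PCA rates of \citet{cmw}.

\subsection{Lower Bound}
The next theorem shows that no method, even one with access to all the samples, can improve the noise level in Theorem~\ref{thm:main} by more than a constant factor when $\eps$ and $\delta$ are small constants.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n,d,m$ be positive integers, and let $m_i=m$, $\eta_i=\eta$ and $\tau_i=\tau$ for all $i$, where
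\[
0<\tau\le c\,(nd)^{1/(2m+2)}\frac{\eta}{\sqrt m}.
\]
Then there are two priors $\pi_0,\pi_1$ on $\mu$, and for each $\mu$ a choice of $\eta$-concentrated noise distributions, such that:
\begin{enumerate}
\item in the model \eqref{eq:gauss}, some test identifies the prior with error probability at most $0.01$ under each of $\pi_0$ and $\pi_1$;
\item in the model \eqref{eq:data}, every test has error probability at least $0.49$ under one of them.
\end{enumerate}
The noise can be taken to be $O(\eta)$-sub-Gaussian with independent coordinates.
\end{theorem}

In the hard instance, each coordinate of a data point is a biased coin plus Gaussian noise. Then $m$ samples reveal only $m$ moments of the distribution of the biases, while the Gaussian model also reveals the next one. The proof is in Appendix~\ref{app:lower}.

\section{General Norms}\label{sec:norm}
Let $\|\cdot\|$ be any norm on $\bR^N$ and let $f$ take values in its unit ball. We define $\hat f$ by \eqref{eq:estimator}, with $\|\cdot\|$ in place of $\|\cdot\|_2$.

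\begin{theorem}\label{thm:norm}
Let $0<\delta\le\eps\le1$ and suppose that $\tau_i\ge C\eps^{-1}\log(2N)\,\Pi(nd,m,\eps,\delta)\,\eta_i/\sqrt{m_i}$ for every $i$. Then for all means, all noise distributions as in \eqref{eq:data}, and every $v$ with $\|v\|\le1$,
\[
\bE\|\hat f-v\|^2\le(1+\eps)\,\bE\|f(y)-v\|^2+\delta.
\]
\end{theorem}

For example, the sine of the maximum principal angle between two $k$-dimensional subspaces of $\bR^d$ is the spectral norm of the difference of their projections. Here $N=d^2$, and rounding $\hat f$ to a nearest rank-$k$ projection at most doubles its error. Theorem~\ref{thm:norm} is proved together with Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\appendix
\section{Proof of Claim~\ref{claim:weights}}\label{app:weights}
Let $s_m(t)$ be the polynomial in \eqref{eq:weights}. Near zero, $\sum_j\log(1+a_jt)=\log s_m(t)=t+O(t^{m+1})$. Comparing coefficients gives the power sums. Next, $(e^{-t}s_m(t))'=-e^{-t}t^m/m!$. For complex $t$ with $|t|\le m/4$, integrating and using $m!\ge(m/e)^m$ gives
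\[
|1-e^{-t}s_m(t)|\le\frac{e^{|t|}|t|^{m+1}}{(m+1)!}\le\frac14\left(\frac{e^{5/4}}4\right)^m<1.
\]
Hence every root $-1/a_j$ of $s_m$ has modulus larger than $m/4$. \qed

\section{Cumulants under a Poincar\'e Inequality}
In this section $z\in\bR^D$ has mean zero and Poincar\'e constant at most $\eta^2$. Test functions are smooth, and they and their derivatives have polynomial growth. Applying the Poincar\'e inequality $k$ times, entry by entry, shows that
\begin{equation}\label{eq:iterated}
\bE\nabla^j\psi(z)=0\text{ for }0\le j<k\quad\Longrightarrow\quad\|\psi(z)\|_{L^2}\le\eta^k\|\nabla^k\psi(z)\|_{L^2}.
\end{equation}
For $t$ near zero, define the symmetric cumulant tensors $\kappa_k$ and Appell tensors $A_k(x)$ by
\[
K(t)=\log\bE e^{t^\trp z}=\sum_{k\ge2}\frac{\langle\kappa_k,t^{\otimes k}\rangle}{k!},\qquad
e^{t^\trp x-K(t)}=\sum_{k\ge0}\frac{\langle A_k(x),t^{\otimes k}\rangle}{k!}.
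\]
Since $\bE[ze^{t^\trp z-K(t)}]=\nabla K(t)$, we have $\bE[z\otimes A_k(z)]=\kappa_{k+1}$, where $\kappa_1=0$. For a symmetric tensor $T$ of order $k$, let $p_T=\langle T,A_k\rangle/k!$, a polynomial of degree at most $k$. Applying $\nabla_x^j$ to the second series and taking expectations gives $t^{\otimes j}$. The tensors $t^{\otimes k}$ span the symmetric tensors, so
\begin{equation}\label{eq:appell}
\bE\nabla^kp_T(z)=T,\qquad\bE\nabla^jp_T(z)=0\quad\text{for }j\ne k.
\end{equation}

\begin{lemma}\label{lm:cumulant}
For $k\ge2$, every flattening of $\kappa_k$ has spectral norm at most $(k-1)!\,\eta^k$.
\end{lemma}
\begin{proof}
Rescale so that $\eta=1$. A polynomial that is homogeneous of degree $p$ in $t$ and of degree $q$ in $s$ has a unique $D^p\times D^q$ coefficient matrix that is symmetric within each group of indices. Define the norm of the polynomial to be the spectral norm of this matrix. The norm is submultiplicative, because the matrix of a product is the Kronecker product of the matrices, multiplied on both sides by orthogonal projections onto symmetric tensors.

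We have
\[
e^{K(t+s)-K(t)-K(s)}=1+\sum_{p,q\ge1}B_{pq}(t,s),
\]
where $B_{pq}$ has coefficient matrix $\bE[A_p(z)\otimes A_q(z)]/(p!\,q!)$. By \eqref{eq:iterated} and \eqref{eq:appell}, $\|p_T(z)\|_{L^2}\le\|T\|_F$. By Cauchy--Schwarz, each $B_{pq}$ therefore has norm at most one. Now take logarithms as formal power series. For $p,q\ge1$, the part of degree $(p,q)$ on the left has matrix $\kappa_{p+q}/(p!\,q!)$. By submultiplicativity, its norm is at most the coefficient of $x^py^q$ in
\[
-\log\left(1-\frac{xy}{(1-x)(1-y)}\right)=\log\frac{(1-x)(1-y)}{1-x-y}.
\]
That coefficient is $(p+q-1)!/(p!\,q!)$.
\end{proof}

\begin{lemma}\label{lm:expansion}
For every test function $\varphi$ and every integer $L\ge2$,
\[
\left|\bE\langle z,\nabla\varphi(z)\rangle-\sum_{k=2}^L\frac{\langle\kappa_k,\bE\nabla^k\varphi(z)\rangle}{(k-1)!}\right|\le\sqrt D\,\eta^{L+1}\|\nabla^{L+1}\varphi(z)\|_{L^2}.
\]
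\end{lemma}
\begin{proof}
Let $\psi_l$ be the $l$-th partial derivative of $\varphi$, and set $R_l=\psi_l-\sum_{k<L}\langle\bE\nabla^k\psi_l(z),A_k\rangle/k!$. By \eqref{eq:appell} and \eqref{eq:iterated}, $\|R_l(z)\|_{L^2}\le\eta^L\|\nabla^L\psi_l(z)\|_{L^2}$. Since $\bE[z\otimes A_k(z)]=\kappa_{k+1}$, the difference in the lemma equals $\sum_l\bE[z_lR_l(z)]$. The claim follows from Cauchy--Schwarz and $\bE\|z\|_2^2\le D\eta^2$.
\end{proof}

\section{Gaussian Inequalities}
We write $\|\cdot\|_{S_q}$ for the Schatten $q$-norm. The next lemma is the noncommutative Khintchine inequality. Its complex Gaussian form follows from the real form by the triangle inequality.

\begin{lemma}[{\citealp[see][Section 9.8]{pisier03}}]\label{lm:nck}
Let $B_1,\ldots,B_D$ be complex matrices of the same size. Let $B_{\mathrm{row}}$ and $B_{\mathrm{col}}$ be their horizontal and vertical concatenations. For $q\ge2$,
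\[
\Big(\bE\Big\|\sum_l\zeta_lB_l\Big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\,\big(\|B_{\mathrm{row}}\|_{S_q}+\|B_{\mathrm{col}}\|_{S_q}\big).
\]
\end{lemma}

\begin{lemma}\label{lm:chaos}
Let $T$ be a tensor of order $k\ge2$ over $\bR^D$ whose flattenings all have spectral norm at most $\Lambda$. Let $T_j$ be obtained by contracting its last $j$ indices with independent standard complex Gaussian vectors. For $q\ge2$,
\begin{align}
(\bE\|T_{k-2}\|_\op^q)^{1/q}&\le(C\sqrt q)^{k-2}D^{1/q}\Lambda,\label{eq:matrix}\\
\|T_{k-1}\|_{L^q}&\le\big(\sqrt D+(C\sqrt q)^{k-1}D^{1/q}\big)\Lambda.\label{eq:vector}
\end{align}
\end{lemma}
\begin{proof}
A flattening with $D$ rows shows that $\|T\|_F\le\sqrt D\Lambda$. Every flattening of $T$ thus has Schatten $q$-norm at most $\Lambda^{1-2/q}\|T\|_F^{2/q}\le D^{1/q}\Lambda$. Let $j\le k-2$ and let $M_j$ be any flattening of $T_j$. Apply Lemma~\ref{lm:nck} to the Gaussian vectors one at a time, conditionally on the others. Each application moves one contracted index into the rows or into the columns. After $j$ steps we are left with $2^j$ flattenings of $T$, so
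\[
(\bE\|M_j\|_\op^q)^{1/q}\le(C\sqrt q)^jD^{1/q}\Lambda.
\]
The case $j=k-2$ is \eqref{eq:matrix}.

For a fixed matrix $M$, Gaussian concentration gives $\|M\zeta\|_{L^q}\le\|M\|_F+C\sqrt q\|M\|_\op$. Apply this conditionally to the flattening of $T_j$ whose columns are indexed by the next index to be contracted. We get
\[
\|T_{j+1}\|_{L^q}\le\|T_j\|_{L^q}+(C\sqrt q)^{j+1}D^{1/q}\Lambda.
\]
Summing over $0\le j\le k-2$ gives \eqref{eq:vector}.
\end{proof}

\begin{lemma}\label{lm:holder}
Let $X,Z$ be nonnegative random variables, $1\le j\le L$, and $q=2L/j$. Then
\[
\bE[XZ]\le e^j\|X\|_{L^q}\big(\bE Z+e^{-L}\|Z\|_{L^2}\big).
\]
\end{lemma}
\begin{proof}
Two applications of H\"older's inequality give
\[
\bE[XZ]\le\|X\|_{L^q}(\bE Z)^{1-2/q}\|Z\|_{L^2}^{2/q}=e^j\|X\|_{L^q}(\bE Z)^{1-2/q}\big(e^{-L}\|Z\|_{L^2}\big)^{2/q}.
\]
A weighted geometric mean of two nonnegative numbers is at most their sum.
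\end{proof}

For a continuous function $g$ of polynomial growth on $\bC^D$ and $s>0$, let $P_sg(u)=\bE g(u+\sqrt s\zeta)$. This function is smooth, and its derivatives have polynomial growth. Differentiating the Gaussian density gives
\begin{equation}\label{eq:ibp}
\frac d{ds}P_sg=\tr\cH P_sg,\qquad
\partial P_sg(u)=\frac{\bE[\bar\zeta\,g(u+\sqrt s\zeta)]}{\sqrt s},\qquad
\bar\partial P_sg(u)=\frac{\bE[\zeta\,g(u+\sqrt s\zeta)]}{\sqrt s}.
\end{equation}
For real $g$, Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{eq:bessel}
\|\nabla^kP_sg\|_F^2\le k!\,(2/s)^k\,P_s(g^2).
\end{equation}

\begin{lemma}\label{lm:gradient}
Let $\ell$ be as in Theorem~\ref{thm:psh} and let $h=P_s(\ell^2)$. Then $\cH h\succeq0$ and $\|\nabla h\|_2\le h+2\tr\cH h$.
\end{lemma}
\begin{proof}
The function $h$ is an average of plurisubharmonic functions, so $\cH h\succeq0$. Let $\ell_t=P_t\ell$, which is smooth, nonnegative and plurisubharmonic. The Laplacian of $\ell_t^2$ is at least $2\|\nabla\ell_t\|_2^2$. Hence
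\[
\|\nabla(\ell_t^2)\|_2\le\ell_t^2+\|\nabla\ell_t\|_2^2\le\ell_t^2+2\tr\cH(\ell_t^2).
\]
By Jensen's inequality, the same bound holds with $P_s(\ell_t^2)$ in place of $\ell_t^2$. As $t\to0$, this function and its derivatives converge to those of $h$ by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:psh}}\label{app:psh}
Let $g=\ell^2$ and $w=\sum_ja_jz_j$. Let $G^{(1)},\ldots,G^{(m)}$ be independent copies of the Gaussian vector in Definition~\ref{def:noise}, and let $\xi=\sum_ja_jG^{(j)}$. Since $\sum_ja_j^2=0$, we have $\bE[\xi\xi^\trp]=0$, so $e^{\iota\phi}\xi$ has the same distribution for every $\phi$. Plurisubharmonicity then gives $\bE g(w)\le\bE g(w+\xi)$. We may therefore replace $z_j$ by $z_j+G^{(j)}$ and assume that $z_j$ has Poincar\'e constant at most $\eta^2$.

\paragraph{Parameters.}
Let $b=4\eta/m$, so that $|a_j|\eta\le b$. Let $L=\lceil C_0(m+\log(D/\delta))\rceil$, where $C_0\ge2$ is an absolute constant chosen at the end. Note that $(\log D)/m\le3D^{1/(2m+2)}$. For any absolute constant $\beta\in(0,1)$, a large enough constant in the theorem thus ensures
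\begin{equation}\label{eq:small}
b\sqrt{m+1}\,D^{1/(2m+2)}\le\beta\eps^{1/(m+1)},\qquad b\sqrt L\le\beta\eps^{1/(m+1)}.
\end{equation}
The constants $C$ below do not depend on $C_0$ or $\beta$, and we take $\beta$ small in terms of them.

The vector $w$ has mean zero and Poincar\'e constant at most $mb^2\le1$. Its coordinates are therefore $O(1)$-sub-exponential, and the growth bound on $\ell$ gives
\begin{equation}\label{eq:growth}
\|g(rw+\sqrt s\zeta)\|_{L^2}\le CD^2\qquad\text{for }r,s\in[0,1].
\end{equation}
We write $\omega=C_1D^3e^{-L}$, where $C_1$ is a sufficiently large absolute constant that does not depend on $C_0$.

\paragraph{Interpolation.}
For $r\in[0,1]$, define
\[
h_r=P_{1-r^2/2}\,g,\qquad\Phi(r)=\bE h_r(rw),\qquad\Psi(r)=\bE\tr\cH h_r(rw)\ge0.
\]
Then $\Phi(0)=\bE g(\zeta)$, and $\Phi(1)\ge\bE g(w)$ by plurisubharmonicity. Fix $r>0$. For each $j$, condition on the other noise vectors and let
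\[
\varphi_j(x)=h_r\Big(ra_jx+r\sum_{j'\ne j}a_{j'}z_{j'}\Big),\qquad x\in\bR^D.
\]
By \eqref{eq:ibp},
\[
\Phi'(r)=\frac1r\sum_{j=1}^m\bE\langle z_j,\nabla\varphi_j(z_j)\rangle-r\Psi(r).
\]
The chain rule gives $\nabla^k\varphi_j(z_j)=r^k[(a_j\partial+\bar a_j\bar\partial)^{\otimes k}h_r](rw)$. This tensor has Frobenius norm at most $(r|a_j|)^k\|\nabla^kh_r(rw)\|_F$. All the $z_j$ have the same cumulants $\kappa_k$, so Lemma~\ref{lm:expansion} gives
\begin{equation}\label{eq:derivative}
\Phi'(r)=\sum_{k=2}^Lr^{k-1}\sum_{p=0}^k\binom kp\alpha_{k,p}S_{k,p}+\mathcal E-r\Psi(r),
\end{equation}
where
\[
\alpha_{k,p}=\eta^k\sum_{j=1}^ma_j^p\bar a_j^{k-p},\qquad
S_{k,p}=\frac{\bE\big\langle\kappa_k,(\partial^{\otimes p}\otimes\bar\partial^{\otimes(k-p)}h_r)(rw)\big\rangle}{(k-1)!\,\eta^k}.
\]
We have $|\alpha_{k,p}|\le mb^k$. By \eqref{eq:bessel}, \eqref{eq:growth} and \eqref{eq:small}, the remainder satisfies
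\begin{equation}\label{eq:remainder}
|\mathcal E|\le m\sqrt D\,b^{L+1}\|\nabla^{L+1}h_r(rw)\|_{L^2}\le mD^{5/2}(Cb\sqrt L)^{L+1}\le\omega.
\end{equation}

To bound $S_{k,p}$, write $h_r=P_{1/4}\tilde h$ with $\tilde h=P_{3/4-r^2/2}\,g$. For any $j\ge1$, we can factor $P_{1/4}$ into $j$ copies of $P_{1/(4j)}$ and apply \eqref{eq:ibp} once to each copy. This replaces $j$ derivatives by independent standard complex Gaussian vectors $\zeta^{(1)},\ldots,\zeta^{(j)}$, or their conjugates, and introduces a factor $(4j)^{j/2}$. The remaining derivatives fall on $\tilde h$ and are evaluated at
\[
U=rw+\frac{\zeta^{(1)}+\cdots+\zeta^{(j)}}{2\sqrt j}.
\]
We have $\bE\tilde h(U)=\Phi(r)$ and $\bE\tr\cH\tilde h(U)=\Psi(r)$. By \eqref{eq:bessel} and \eqref{eq:growth}, both $e^{-L}\|\tr\cH\tilde h(U)\|_{L^2}$ and $e^{-L}\|\nabla\tilde h(U)\|_{L^2}$ are at most $\omega$.

By Lemma~\ref{lm:cumulant}, the tensor $T=\kappa_k/((k-1)!\,\eta^k)$ satisfies the assumption of Lemma~\ref{lm:chaos} with $\Lambda=1$. We use that lemma with $q=2L/j$, for which $D^{1/q}\le e^j$.

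\paragraph{Terms with $0<p<k$.}
For $k\ge3$, take $j=k-2$ and keep one $\partial$ and one $\bar\partial$ on $\tilde h$. Because $\cH\tilde h\succeq0$,
\[
|S_{k,p}|=(4j)^{j/2}\big|\bE\langle T_{k-2},\cH\tilde h(U)\rangle\big|\le(4j)^{j/2}\,\bE\big[\|T_{k-2}\|_\op\tr\cH\tilde h(U)\big].
\]
Lemma~\ref{lm:holder} and \eqref{eq:matrix} give $|S_{k,p}|\le(C\sqrt L)^{k-2}(\Psi(r)+\omega)$. For $k=2$ the same bound follows directly from $\|T\|_\op\le1$. By \eqref{eq:small} and $m\le L$, the total contribution of these terms to \eqref{eq:derivative} is at most
\begin{equation}\label{eq:mixed}
4rmb^2\sum_{k\ge2}(Cb\sqrt L)^{k-2}\,(\Psi(r)+\omega)\le\frac r2(\Psi(r)+\omega).
\end{equation}

\paragraph{Terms with $p\in\{0,k\}$.}
By Claim~\ref{claim:weights}, $\alpha_{k,p}=0$ for $k\le m$. For $m<k\le L$, take $j=k-1$. Then
\[
|S_{k,p}|\le(4j)^{j/2}\,\bE\big[\|T_{k-1}\|_2\|\nabla\tilde h(U)\|_2\big].
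\]
Lemma~\ref{lm:holder}, \eqref{eq:vector} and Lemma~\ref{lm:gradient} give
\[
|S_{k,p}|\le C^k\big(\sqrt D\,k^{k/2}+L^{k/2}\big)\big(\Phi(r)+2\Psi(r)+\omega\big).
\]
On the range $k\le L$, each of the sequences $(Cb\sqrt k)^k$ and $(Cb\sqrt L)^k$ decreases by a factor of at least two at every step, by the second inequality in \eqref{eq:small}. Hence
\[
\sum_{k=m+1}^L2m(Cb)^k\big(\sqrt D\,k^{k/2}+L^{k/2}\big)\le4m\Big(\sqrt D\,(Cb\sqrt{m+1})^{m+1}+(Cb\sqrt L)^{m+1}\Big).
\]
By \eqref{eq:small}, the right side is at most $8m(C\beta)^{m+1}\eps\le\eps/4$. These terms therefore contribute at most
\begin{equation}\label{eq:pure}
\frac{r\eps}4\big(\Phi(r)+2\Psi(r)+\omega\big).
\end{equation}

\paragraph{Conclusion.}
Substitute \eqref{eq:remainder}, \eqref{eq:mixed} and \eqref{eq:pure} into \eqref{eq:derivative}. The coefficient of $\Psi(r)$ is $r(1/2+\eps/2-1)\le0$, so $\Phi'(r)\le\eps\Phi(r)/4+2\omega$. By Gr\"onwall's inequality,
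\[
\bE g(w)\le\Phi(1)\le e^{\eps/4}(\Phi(0)+2\omega)\le(1+\eps)\,\bE g(\zeta)+4\omega.
\]
Choosing $C_0$ large enough makes $4\omega\le\delta$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:norm}}\label{app:main}
Divide the data of user $i$ by $\tau_i$, so that every $\tau_i$ becomes one, and concatenate the users. With $D=nd$, we then have $y\sim N(\mu,I_D)$ and $W=\mu+\sum_ja_jz_j$, where $z_j$ collects the noise in the $j$-th group averages. Since $\lfloor m_i/m\rfloor\ge m_i/(2m)$, the vectors $z_j$ are independent, identically distributed and $\eta$-concentrated with
\begin{equation}\label{eq:eta}
\frac\eta{\sqrt m}=\sqrt2\max_i\frac{\eta_i}{\tau_i\sqrt{m_i}},
\end{equation}
where the right side uses the original $\eta_i$ and $\tau_i$.

Let $\|\cdot\|$ be the norm in the theorem. Extend it to $\bC^N$ by $\|x\|=\max_\lambda|\lambda^\trp x|$, where $\lambda$ ranges over the real dual unit ball. Then $\|\re x\|\le\|x\|$. Set $R^2=\bE\|f(y)-v\|^2$. Set $\rho=1$ for Theorem~\ref{thm:main} and $\rho=\eps/(9\log(2N))$ for Theorem~\ref{thm:norm}.

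\begin{lemma}\label{lm:bargmann}
We have $\bE\|F(\mu+\rho\zeta)-v\|^2\le(1+\eps)^2R^2$.
\end{lemma}
\begin{proof}
Expand $f(\mu+x)-v=\sum_\alpha c_\alpha H_\alpha(x)$ in monic Hermite polynomials. Their generating function gives $F(\mu+u)-v=\sum_\alpha c_\alpha u^\alpha$. Both $(H_\alpha(G_1))_\alpha$ and $(\zeta^\alpha)_\alpha$ are orthogonal systems with squared norms $\alpha!$. Hence $\bE\|F(\mu+\zeta)-v\|_2^2=\bE\|f(y)-v\|_2^2$. This settles the Euclidean case, where $\|x\|\le\|x\|_2$ on $\bC^N$.

For a general norm, let $f_k$ and $F_k$ be the parts of the two expansions with $|\alpha|=k$. Write $[\psi]=(\bE\|\psi(G_1)\|^2)^{1/2}$, and consider the holomorphic family $Q(t)=\sum_kt^kf_k$ for $|t|<1$. For real $t$, Mehler's formula and Jensen's inequality give $[Q(t)]\le R$. By John's theorem there is a Hilbert norm on $\bC^N$ between $\|\cdot\|$ and $\sqrt{2N}\|\cdot\|$, so orthogonality gives $[Q(t)]\le\sqrt{2N}R$ on the whole disc.

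In the upper or lower half-disc, the harmonic measure of the semicircle at $t$ is $\frac2\pi|\arg\frac{1+t}{1-t}|\le2|t|$. Since $\log[Q(t)]$ is subharmonic, $[Q(t)]\le(2N)^{|t|}R$. Cauchy's estimate on the circle $|t|=1/(2\log(2N))$ now gives $[f_k]\le2R(2\log(2N))^k$. Also $[f_0]\le R$.

The polynomial $f_k-F_k$ has degree less than $k$, and $G_1\cos\phi+G_2\sin\phi=(e^{-\iota\phi}\zeta+e^{\iota\phi}\bar\zeta)/\sqrt2$. Therefore
\[
F_k(\zeta)=\frac{2^{k/2}}{2\pi}\int_0^{2\pi}e^{\iota k\phi}f_k(G_1\cos\phi+G_2\sin\phi)\,d\phi,
\]
and so $(\bE\|F_k(\zeta)\|^2)^{1/2}\le2^{k/2}[f_k]$. As $2\sqrt2\,\rho\log(2N)\le\eps/3$, summing over $k$ gives
\[
\big(\bE\|F(\mu+\rho\zeta)-v\|^2\big)^{1/2}\le R+2R\sum_{k\ge1}(\eps/3)^k\le(1+\eps)R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:norm}]
If $\|\re F(W)\|>2$, then $\|\hat f-v\|\le1<\|F(W)-v\|$. Otherwise $\hat f=\re F(W)$. In both cases,
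\[
\|\hat f-v\|\le\min\{3,\|F(W)-v\|\}.
\]
Let $B=3/\eps$ and define the plurisubharmonic function
\[
\ell(u)=\log\left(1+\frac{\|F(\mu+\rho u)-v\|}B\right).
\]
The integral defining $F$ gives $\|F(u)\|\le\exp(\|\operatorname{Im}u\|_2^2/2)$, so $0\le\ell(u)\le1+\|u\|_2^2$. For $x\ge0$ we have
\[
\frac{\min\{3,x\}}{1+\eps}\le B\log(1+x/B)\le x.
\]
Let $\delta'=\delta/(4B^2)$. Since $\delta\le\eps$, we have $\Pi(D,m,\eps,\delta')\le C\,\Pi(D,m,\eps,\delta)$. By \eqref{eq:eta} and the assumption on $\tau_i$, Theorem~\ref{thm:psh} applies to the vectors $z_j/\rho$ with parameters $\eps$ and $\delta'$. Together with Lemma~\ref{lm:bargmann}, it gives
\begin{align*}
\bE\|\hat f-v\|^2&\le(1+\eps)^2B^2\,\bE\,\ell\big((W-\mu)/\rho\big)^2\\
&\le(1+\eps)^3B^2\,\bE\,\ell(\zeta)^2+4B^2\delta'\le(1+\eps)^5R^2+\delta.
\end{align*}
Running the argument with $\eps/31$ and $\delta/31$ changes only the absolute constant in the assumption on $\tau_i$, and $(1+\eps/31)^5\le1+\eps$.
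\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rescale so that $\eta=2$. Let $D=nd$, $k=m+1$ and $c=1/15000$.

Suppose first that $\tau\le0.01/\sqrt m$. Use standard Gaussian noise, and let the priors be point masses at two points at distance $5\tau$. The midpoint test has error probability below $0.01$ in \eqref{eq:gauss}. In \eqref{eq:data}, the two data distributions are at total variation distance at most $5\tau\sqrt m/\sqrt{2\pi}\le0.02$, as required.

Now suppose that $\tau>0.01/\sqrt m$. Under $\pi_s$, for $s\in\{0,1\}$, let the $D$ coordinates of $\mu$ be independent copies of $J/k$, where $J$ is a $\mathrm{Binomial}(k,1/2)$ variable conditioned to have parity $s$. Each observation of a coordinate with mean $p$ is an independent sum of a $\mathrm{Bernoulli}(p)$ variable and a standard Gaussian. The second derivative of its log-density is at most $-1+1/4$. Its Poincar\'e constant is therefore at most $4/3$, and the noise is admissible.

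Writing $\bE_s$ for expectation under $\pi_s$, every function $\psi$ satisfies
\begin{equation}\label{eq:difference}
\bE_0\psi(p)-\bE_1\psi(p)=2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\psi(j/k).
\end{equation}
This vanishes for polynomials of degree at most $m$. The joint density of $m$ observations of one coordinate is such a polynomial in $p$. Hence the data in \eqref{eq:data} have the same distribution under both priors, which proves the second assertion.

In the Gaussian model, add independent noise to raise the standard deviation to $\tau'=100\tau$. Let $\lambda=\sqrt k/\tau'$, and note that $\lambda\le k$. By \eqref{eq:difference} and the bound $\sin x\ge2x/3$ on $[0,1/2]$, each resulting coordinate $Y$ satisfies
\[
\big|\bE_0e^{\iota\lambda Y}-\bE_1e^{\iota\lambda Y}\big|=2e^{-k/2}\sin^k\Big(\frac\lambda{2k}\Big)\ge\frac2{(5\tau'\sqrt k)^k}\ge\frac2{(1500c)^k\sqrt D}\ge\frac{20}{\sqrt D}.
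\]
The average of $e^{\iota\lambda Y}$ over the $D$ coordinates has variance at most $1/D$ under either prior. By Chebyshev's inequality, choosing the prior whose expectation is nearer to this average has error probability at most $0.01$. \qed

\end{document}
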